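# The Price of Removing the Informer: Overshoot of Smooth Anonymous Control Agents for Linear Multi-Channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-and-play control of Kim, Lee, and Shim uses identical agents and one distinguished node, the informer, which lets the agents count themselves. We determine the overshoot that is forced on rings of $N$ identical channels when the informer is removed and the agents are deterministic and differentiable at rest. Let $\alpha>0$ be the required decay rate plus the spectral abscissa of the plant. For agents with sampling period $T$ that know a bound $N\le\bar N$, the optimal worst-case overshoot is $\cosh(\alpha T)^{\bar N}$, up to polynomial factors. Without such a bound, its optimal growth factor is $e^{\alpha T}$ per agent. For continuous-time agents of bounded gain and plants of relative degree $r\ge3$, the corresponding lower bounds are $\exp(c\bar N^{1-2/r})$ and, for infinitely many $N$, $\exp(cN^{1-1/r})$. Both exponents are attained, with a suitable gain, for single-input single-output plants without zeros. With no gain bound and $r\ge3$, a profile $e^{\omega(N)}$, with $\omega$ nondecreasing and convex in $\ln N$, is attainable up to a constant exactly when $\sum\omega(N)N^{-3/2}$ diverges. The constructions assume a fixed network, a common clock, and exact measurements and communication.

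## I. Introduction

Networks of interchangeable controllers are attractive because any unit can be replaced by any other. This paper studies a limit of that idea in the setting of Kim, Lee, and Shim [1]. The plant is

$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad y_i=C_ix,\tag{1}$$

where $x\in\mathbb R^n$. Agent $i$ knows $(A,B_i,C_i)$, measures $y_i$, applies $u_i$, and talks to its neighbors. A configuration is *admissible* if the graph is undirected and connected and the channels are jointly controllable and observable.

The agents of [1] stabilize every admissible configuration. However, their gains depend on $N$, and to compute $N$ they need an *informer* that runs different dynamics and never leaves. We ask how well any design can perform without this node.

Fix a decay rate $\lambda\ge0$. With the agents in their preset initial state, define the *overshoot*

$$M:=\limsup_{x(0)\to0}\ \sup_{t\ge0}\frac{e^{\lambda t}|x(t)|}{|x(0)|},$$

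where the supremum is infinite if the solution does not exist for all time. Every estimate $|x(t)|\le me^{-\lambda t}|x(0)|$ has $m\ge M\ge1$. We assume throughout that

$$\alpha:=\lambda+\max\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }A\}>0.$$

Our lower bounds use rings of $N\ge3$ agents with $B_i=B$ and $C_i=C$, where $(A,B,C)$ is controllable and observable. We write $M(N)$ for the overshoot on this ring. No agent joins or leaves, so the bounds apply all the more to plug-and-play operation.

We consider deterministic anonymous agents that are *smooth*, meaning differentiable at rest (Assumption 1). They may be nonlinear, adaptive, and time-varying, with unlimited memory and communication. The optimal overshoot is as follows.

| Smooth agents | Worst case over $N\le\bar N$, with $\bar N$ known | No bound on $N$ known |
|---|---|---|
| Sampling period $T$ | $\cosh(\alpha T)^{\bar N}\,\bar N^{\pm O(1)}$ | $e^{(\alpha T+o(1))N}$ |
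| Bounded gain, relative degree $r\ge3$ | $\exp\Theta(\bar N^{1-2/r})$ | $\exp\Theta(N^{1-1/r})$ |
| No gain bound, relative degree $r\ge3$ | $O(1)$ | $O(e^{\omega(N)})$ iff $\sum\omega(N)N^{-3/2}=\infty$ |

In the last column, one design must have finite overshoot for every $N$, and the lower bounds hold along a subsequence. The upper bounds of the second row are for single-input single-output plants without zeros and a suitable fixed gain. In the last entry, $\omega$ is nondecreasing and convex in $\ln N$. With an informer, sampled agents achieve an overshoot independent of $N$ on these rings (Remark 3).

### A. Literature survey and the present contribution

Distributed stabilization of (1) was established in [2], and [1] made the design itself decentralized. Later schemes relax other requirements but keep some global information. The agents of [3] hold estimates indexed by the labels of all agents, [4] starts from given stabilizing state-feedback gains, and [5] synthesizes the gains jointly. We know of no earlier lower bound, in terms of $N$, on the overshoot of informer-free designs.

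Anonymous networks cannot count by communication alone. This follows from the covering argument of Angluin [6]; see also [7]. It does not settle our question, because the agents also interact through the plant, where $N$ appears as an unknown gain. Time-invariant controllers may have a finite gain margin [8], but periodic [9] and adaptive [10] controllers overcome this limit. The issue is therefore the size of the transient. Here it matters that the gain is an integer, since a time-varying controller can eliminate the candidates one at a time.

Several of our tools come from elsewhere. Olshevsky and Tsitsiklis [11] use a smoothness condition in a lower bound for distributed averaging. The link between iterations and orthogonal polynomials is classical for linear solvers [12]. Polynomials that are small on the integers are studied in [13], [14], and our product (14) follows constructions from that literature. The multiplier in Lemma 4 is a fast decreasing polynomial in the sense of [15]. The probing in Section III-D is the idea behind the linear periodic controllers of Miller and coauthors [16]. Our contribution is the set of matching bounds in the table.

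### B. Notation and preliminaries

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The neighbors of agent $i$ form the set $\mathcal N_i$. The plant has *relative degree at least $r$* if $CA^jB=0$ for $0\le j\le r-2$. The letter $c$ denotes positive constants independent of $N$ and $\bar N$. We put $\rho:=e^{\alpha T}$.

For integers $0\le d\le L$, let

$$R_d:=\prod_{j=1}^d\frac{L+j}{L+1-j}=\binom{2L}{L}\Big/\binom{2L}{L+d}.$$

The binomial theorem gives

$$\sum_{d=-L}^{L}\binom{2L}{L+d}\rho^{2d}=4^L\cosh(\alpha T)^{2L}.\tag{2}$$

We use two families of polynomials with $p_m(0)=1$, both defined by

$$p_{m+1}-p_m=\beta_m(p_m-p_{m-1})-\gamma_m z\,p_m,\qquad p_{-1}=p_0=1.\tag{3}$$

**Lemma 1.** Let $q$ be a complex polynomial of degree less than $d$.

(i) (Discrete Chebyshev) Let
$$\beta_m=\frac{m(L-m)}{(m+1)(L+m+1)},\qquad \gamma_m=\frac{2(2m+1)}{(m+1)(L+m+1)}.$$
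Then $\sum_{k=1}^Lp_m(k)^2=(L-m)/((2m+1)R_m)$ for $0\le m\le L$. Moreover, if $d\le L$,
$$|q(0)|^2\le R_d\sum_{k=1}^L|q(k)|^2.\tag{4}$$

(ii) (Meixner) Let $0<\theta<1$, $\beta_m=m\theta/(m+1)$, and $\gamma_m=(1-\theta)/(m+1)$. Then $\sum_mp_m(k)s^m=(1-s)^{k-1}(1-\theta s)^{-k}$ for integers $k\ge1$. Moreover,
$$|q(0)|^2\le\theta^{-d}\sum_{k\ge1}\theta^k|q(k)|^2.\tag{5}$$

Appendix A derives this from the classical formulas. We also use the Fejér polynomial

$$F_\nu(s):=\prod_{i=1}^{\nu-1}\Big(1-\frac{s}{\sin^2(\pi i/\nu)}\Big),\qquad F_\nu(\sin^2\phi)=\Big(\frac{\sin\nu\phi}{\nu\sin\phi}\Big)^2.$$

It satisfies

$$0\le F_\nu(s)\le\min\{1,\,1/(\nu^2s)\},\qquad 0<s\le1.\tag{6}$$

Recall also that $\prod_{i=1}^{\nu-1}\sin(\pi i/\nu)=\nu2^{1-\nu}$.

**Lemma 2** (Izumi–Kawata, Carleson; see [17]). Let $Q:\mathbb R\to[0,\infty)$ be even and continuous, with $Q(e^u)$ convex in $u$ and $\int Q(s)(1+s^2)^{-1}ds=\infty$. For every continuous $\varphi$ of compact support and every $\varepsilon>0$, there is a polynomial $p$ with $|\varphi-p|\le\varepsilon e^{Q}$ on $\mathbb R$.

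## II. Lower Bounds for Anonymous Agents

### A. Reduction to an Unknown Integer Gain

**Assumption 1.**

- **(A1) Anonymity.** All agents run the same deterministic causal program from the same initial state. The program may read the time, $(A,B_i,C_i)$, $y_i$, and the neighbors' messages, but no label. The response of the network to given measurements is unique.
- **(A2) Smoothness.** Let $\mathcal K(y)$ be the input that an agent of the three-agent ring produces when all three measure $y$. Then $\mathcal K(0)=0$, and for each $t>0$ the map $\mathcal K:C[0,t]\to L^\infty[0,t]$ is Fréchet differentiable at $0$. Its derivative is denoted by $K$.

Condition (A2) holds for state-space agents with $C^1$ right-hand sides and outputs that leave a resting plant at rest. It also holds for the observer-based agents of [1], started from $\hat x_i(0)=0$, if their gains come from any anonymous algorithm that does not read $y$ and keeps them locally bounded.

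By uniqueness, the response of the three-agent ring is invariant under rotation. Copying it around a longer ring gives a response of that ring, hence the only one. Thus the closed loop on every ring is

$$\dot x=Ax+NB\,\mathcal K(Cx),\tag{7}$$

with $\mathcal K$ independent of $N$. We consider two further restrictions, one at a time.

- **(S) Sampling period $T$.** For every integer $m\ge0$, the input $\mathcal K(y)$ on $[0,(m+1)T)$ depends only on $y$ on $[0,mT]$.
- **(G) Gain at most $g$.** For every continuous $y$ and almost all $t\ge0$,
$$|(Ky)(t)|\le g\sup_{s\le t}e^{g(t-s)}|y(s)|.$$

Condition (S) allows arbitrary samplers and holds. Condition (G) holds, for some $g$, for state-space agents whose Jacobians along the rest trajectory are bounded in time.

The key observation is that the linearization of (7) depends analytically on $N$, and at $N=0$ it is the uncontrolled plant.

**Lemma 3.** Let Assumption 1 hold.

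(i) Under (S), for every $m\ge0$ there is a complex polynomial $f$ of degree at most $m$ with $|f(0)|=\rho^m$ and $|f(N)|\le M(N)$ for all $N\ge3$.

(ii) Let the relative degree be at least $r$. For all $t\ge1$ and $L\ge3$, there is a complex polynomial $f$ of degree at most $DtL^{1/r}$ with $|f(0)|=e^{\alpha t}$ and $|f(N)|\le M(N)+1$ for $3\le N\le L$. The constant $D>0$ does not depend on $L$. Under (G), it depends only on the plant, $r$, $\lambda$, and $g$.

The proof is in Appendix B.

### B. Sampled Agents

**Theorem 1.** Let Assumption 1 and (S) hold.

(i) For every $\bar N\ge3$, even if the program depends on $\bar N$,
$$\max_{3\le N\le\bar N}M(N)\ge\frac{\cosh(\alpha T)^{\bar N}}{(e^{\alpha T}\bar N)^3}.$$

(ii) If $M(N)$ is finite for all $N\ge3$, then $\limsup_{N\to\infty}M(N)^{1/N}\ge e^{\alpha T}$.

*Proof.* For $d\ge3$, take $f$ from Lemma 3(i) with $m=d-3$, and set $q(z)=f(z)(z-1)(z-2)/2$. Then $\deg q<d$, $|q(0)|=\rho^{d-3}$, $q(1)=q(2)=0$, and $|q(k)|\le k^2M(k)/2$ for $k\ge3$.

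(i) Put $L=\bar N$, and let $\bar M$ be the maximum. For $3\le d\le L$, inequality (4) gives

$$\rho^{2d}\binom{2L}{L+d}\le\rho^6\binom{2L}{L}\frac{L^5\bar M^2}{4}.$$

This also holds for $-L\le d<3$, because $\rho>1$ and $\bar M\ge1$. Sum over $d$, and use (2) and $\binom{2L}{L}\le4^L$. The result is $\cosh(\alpha T)^{2L}\le\rho^6L^6\bar M^2$.

(ii) Let $\rho^{-2}<\theta<1$. By (5),

$$(\theta\rho^2)^d\le\rho^6\sum_{k\ge3}\theta^kk^4M(k)^2\qquad\text{for all }d\ge3.$$

Hence the series diverges, and the root test gives $\limsup M(k)^{1/k}\ge\theta^{-1/2}$. Now let $\theta\downarrow\rho^{-2}$. ∎

For $\lambda=0$, part (ii) says that the plant grows as much as if it were left uncontrolled for one sampling period per agent.

### C. Removing Assumption (S): Continuous-Time Agents

Without sampling, the relative degree limits how fast the agents can see the effect of their own inputs.

**Theorem 2.** Let Assumption 1 and (G) hold, and let the relative degree be at least $r\ge3$. There are $c>0$ and $N_0$, depending only on the plant, $r$, $\lambda$, and $g$, with the following properties.

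(i) For $\bar N\ge N_0$, we have $\max_{3\le N\le\bar N}M(N)\ge\exp(c\bar N^{1-2/r})$.

(ii) If $M(N)$ is finite for all $N\ge3$, then $M(N)\ge\exp(cN^{1-1/r})$ for infinitely many $N$.

**Theorem 3.** Let Assumption 1 hold, and let the relative degree be at least $3$. Let $\omega:[1,\infty)\to[0,\infty)$ be nondecreasing with $\sum_N\omega(N)N^{-3/2}<\infty$. Then no constant $M_0$ satisfies $M(N)\le M_0e^{\omega(N)}$ for all $N\ge3$.

Both theorems follow from one inequality.

**Lemma 4.** In the setting of Lemma 3(ii), let $L=4^J$ with $J\ge1$. Suppose that $M(N)\le M_0e^{\omega(N)}$ for $3\le N\le L$, where $M_0\ge1$ and $\omega\ge0$ is nondecreasing. Define

$$S_J:=\sum_{j=1}^J2^{-j}\omega(4^j),\qquad\sigma:=DtL^{1/r-1/2}+4S_J+30.$$

If $\sigma\le\sqrt L/2$, then $\alpha t\le\ln M_0+\sigma^2$.

*Proof.* Let

$$H(z):=\prod_{j=1}^JF_{\nu_j}(z/L)^{e_j},\qquad\nu_j:=2^{J-j+2},\quad e_j:=\lceil\omega(4^j)\rceil+3j.$$

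Then $H(0)=1$ and $\deg H\le\sum_je_j\nu_j\le4\sqrt L(S_J+7)$. For $4^{j-1}\le k\le4^j$, (6) gives $F_{\nu_j}(k/L)\le1/4$, and the other factors lie in $[0,1]$. Hence

$$0\le H(k)\le4^{-e_j}\le e^{-\omega(k)}k^{-3}.$$

With $f$ from Lemma 3(ii), set $q(z)=f(z)H(z)(z-1)(z-2)/2$. Then $|q(0)|=e^{\alpha t}$, $q(1)=q(2)=0$, and $|q(k)|\le M_0/k$ for $3\le k\le L$. Also $d:=\deg q+1\le\sigma\sqrt L\le L/2$, so

$$\ln R_d\le\sum_{j=1}^d\frac{2j-1}{L+1-j}\le\frac{2d^2}{L}\le2\sigma^2.$$

Now (4) yields $e^{2\alpha t}\le e^{2\sigma^2}M_0^2$. ∎

*Proof of Theorem 2.* Put $\Lambda=L^{1/2-1/r}$, $\varepsilon=\alpha/(8D^2)$, and $t=\varepsilon\Lambda^2$. For large $L$, we have $t\ge1$ and $2D\varepsilon\Lambda\le\sqrt L/2$. If in addition $4S_J+30\le D\varepsilon\Lambda$, then $\sigma\le2D\varepsilon\Lambda$, and Lemma 4 gives

$$\ln M_0\ge(\alpha\varepsilon-4D^2\varepsilon^2)\Lambda^2=\tfrac12\alpha\varepsilon L^{1-2/r}.\tag{8}$$

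For (i), take $\omega=0$, let $M_0$ be the maximum, and let $L$ be the largest power of $4$ not exceeding $\bar N$.

For (ii), take $\omega(N)=\delta N^{1-1/r}$ with $\delta=D\varepsilon/40$. Summing a geometric series gives $S_J\le\delta\Lambda/(1-4^{-1/6})\le5\delta\Lambda$, so the additional condition holds for large $L$. If $M(N)\le e^{\omega(N)}$ for all but finitely many $N$, then one finite $M_0$ serves for every $L$. This contradicts (8). ∎

*Proof of Theorem 3.* Suppose that $M_0$ exists; we may take $M_0\ge1$. By Cauchy condensation, $S_J$ has a finite limit $S$. Fix $t\ge1$, take $r=3$, and let $J\to\infty$. Since $D$ does not depend on $L$, we have $\sigma\to4S+30$. Lemma 4 then gives $\alpha t\le\ln M_0+(4S+30)^2$. This fails for large $t$. ∎

**Remark 1.** Suppose the agents have no direct feedthrough, in the sense that

$$|(Ky)(t)|\le g\int_0^te^{g(t-s)}|y(s)|\,ds.$$

They then supply one integration themselves, and Theorem 2 holds when the plant has relative degree at least $r-1$ (Appendix B).

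**Remark 2.** With feedthrough, relative degree two does not suffice for Theorem 3. For $\ddot y=\sum_iu_i$, use the compensators $u_i=-g\frac{s+b}{s+3b}y$ with $b=\lambda+1$. The real parts of the roots of $s^2(s+3b)+Ng(s+b)$ tend to $-b$ as $Ng\to\infty$. For large $g$, they lie below $-\lambda-1/2$ for every $N$. The $3\times3$ closed-loop matrix has norm $O(N)$, so its Schur form gives $M(N)=O(N^2)$.

## III. Synthesis of Control Agents

We now construct agents that attain the bounds. They are linear in the measurements and perform finitely many steps in finite time, and they satisfy Assumption 1. Their purpose is to show tightness. We assume a fixed configuration, a common clock, and exact measurements and communication, and we claim no robustness to noise.

### A. A Distributed Control Step

Step $m$ occupies $[t_m,t_{m+1}]$, where $t_{m+1}=t_m+3h$ and $h$ may depend on $m$. Put $\xi_m:=e^{-At_m}x(t_m)$. All inputs are zero except in phase 3.

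> **Algorithm 1.** One step of agent $i$.
>
> 1. *Observe* on $[t_m,t_m+h]$, and form $\chi_i=(\eta_i,Y_i,W_i)$, where
> $$\eta_i=\int_0^he^{A^Ts}C_i^Ty_i(t_m+s)\,ds,\qquad Y_i=\int_0^he^{A^Ts}C_i^TC_ie^{As}ds,$$
> $$W_i=\int_0^he^{-As}B_iB_i^Te^{-A^Ts}ds.$$
> 2. *Average* until $t':=t_m+2h$ by running
> $$\dot\chi_i=\frac{1}{t'-t}\sum_{j\in\mathcal N_i}(\chi_j-\chi_i).$$
> From the limit $(\eta,Y,W)$, compute $\xi_m=e^{-At_m}Y^{-1}\eta$.
> 3. *Act.* Choose $v_m\in\mathbb R^n$ by a common rule, and apply
> $$u_i(t'+s)=B_i^Te^{-A^Ts}W^{-1}e^{At'}v_m,\qquad0\le s<h.$$

Phase 2 is prescribed-time consensus [18], and its coupling gain is unbounded. For identical channels it is idle, so no communication is needed. Let $\kappa(h):=\|W\|\|W^{-1}\|$. For identical channels, $\kappa(h)$ does not depend on $N$.

**Lemma 5.** On every admissible configuration, phase 2 returns the true $\xi_m$, and

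$$\xi_{m+1}=\xi_m+Nv_m.\tag{9}$$

During the step,

$$|x(t)|\le e^{3h\|A\|}\|e^{At_m}\|\big(|\xi_m|+\kappa(h)|\xi_{m+1}-\xi_m|\big).\tag{10}$$

*Proof.* Phase 2 is ordinary consensus in the time variable $\ln(h/(t'-t))$, so its limit is the exact average. Joint observability and controllability make $Y$ and $W$ positive definite, and $\eta=Yx(t_m)$.

Let $W(s)$ be the averaged Gramian with upper limit $s$, so that $0\le W(s)\le W$. Variation of constants gives

$$x(t'+s)=e^{As}\big[e^{At'}\xi_m+W(s)W^{-1}e^{At'}Nv_m\big].$$

Setting $s=h$ gives (9), and taking norms gives (10) in phase 3. In the first two phases, $x(t)=e^{At}\xi_m$. ∎

### B. Sampled Agents

Take $h=T/3$ and $t_m=mT+T/3$. Each phase 3 then starts at a multiple of $T$, so (S) holds. Use the rule

$$v_m=\beta_mv_{m-1}-\gamma_m\xi_m,\qquad v_{-1}=0.\tag{11}$$

By (9) and (3), $\xi_m=p_m(N)x(0)$.

**Theorem 4.** Consider any admissible configuration, with possibly different channels, and let $\kappa=\kappa(T/3)$.

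(i) Use the coefficients of Lemma 1(i) with $L=\bar N$ for $\bar N$ steps. If $N\le\bar N$, then $x$ reaches the origin and
$$M\le c\,\kappa\,\bar N^n\cosh(\alpha T)^{\bar N}.$$

(ii) Use the coefficients of Lemma 1(ii) with $\theta=e^{-2\alpha T}$. Then $e^{\lambda t}x(t)\to0$, and for every $\varepsilon>0$ and every $N$,
$$M\le c_\varepsilon\,\kappa\,e^{(\alpha T+\varepsilon)N}.$$

The constants depend only on $A$, $\lambda$, $T$, and, in (ii), $\varepsilon$.

*Proof.* We have $e^{\lambda t_m}\|e^{At_m}\|\le c(1+m)^{n-1}\rho^m$. By (10), during step $m$,

$$e^{\lambda t}|x(t)|\le c\kappa(1+m)^{n-1}\rho^m\big(|p_m(N)|+|p_{m+1}(N)|\big)|x(0)|.\tag{12}$$

The interval $[0,t_0]$ contributes only a constant.

(i) Lemma 1(i) gives $p_L(N)=0$ and $p_m(N)^2\le L/R_m$. By (2) and $\binom{2L}{L}\ge4^L/(2L+1)$,

$$\rho^{2m}p_m(N)^2\le L(2L+1)\cosh(\alpha T)^{2L}.$$

Insert this in (12).

(ii) For $\rho\le R<\rho^2$, let $b(R)=\max_{|s|=R}|1-s|/|1-\theta s|$. Cauchy's estimate for the generating function gives

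$$|p_m(N)|\le\frac{b(R)^{N-1}}{(1-\theta R)R^m}.$$

On $|s|=\rho$ we have $\theta s=1/\bar s$, so $b(\rho)=\rho$. Choose $R>\rho$ with $b(R)\le\rho e^{\varepsilon}$. Since $(1+m)^{n-1}(\rho/R)^m\to0$, (12) proves both claims. ∎

**Remark 3.** Neither part of Assumption 1 can be dropped from Theorem 1. If one agent is marked as an informer, averaging its indicator in phase 2 gives $1/N$. Then $v_0=-\xi_0/N$ achieves $M\le c\kappa$. If (A2) is dropped, anonymous agents can apply $v_0=-\xi_0$, read $N=|\xi_1-\xi_0|/|\xi_0|$, and finish with $v_1=-\xi_1/N$. This achieves $M\le c\kappa N$, but it divides one arbitrarily small signal by another.

### C. Agents with Bounded Gain

**Theorem 5.** Let the channels be identical and single-input single-output, with relative degree $r=n\ge3$. There is $g$, independent of $\bar N$, such that agents satisfying (G) achieve each of the following.

(i) For a known $\bar N$, $M(N)\le\exp(c\bar N^{1-2/r})$ for all $N\le\bar N$.

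(ii) With no known bound, $M(N)\le\exp(cN^{1-1/r})$ for all $N$.

*Proof.* Fix $\tau\in(0,1]$ with $27\tau(\lambda+\|A\|)\le2^{-r}$. To *try* a real number $k\ge1$ is to run one step with $v_m=-\xi_m/k$ and $h=\tau k^{-1/r}$. This multiplies $\xi$ by $1-N/k$. Appendix C shows that in such a step

$$|u_i|\le\frac{c}{kh^r}\sup_{[t_m,t_m+h]}|y|,\qquad\kappa(h)\le ch^{2-2r}.\tag{13}$$

Since $kh^r=\tau^r$, condition (G) holds with one $g$ for every sequence of trials.

For a power of two $\nu\ge4$, put $\mu=\nu^{r-2}$, $L=\nu^r/8$, and

$$P_\nu(z):=F_\nu(z/L)^\mu\prod_{i=1}^\mu(1-z/i).\tag{14}$$

This polynomial has $\nu^{r-1}$ roots, counted with multiplicity. *Stage $\nu$* tries them in decreasing order. For $i\le\nu/2$ we have $L\sin^2(\pi i/\nu)\ge\mu i^2/2$. Hence all roots lie in $[1,L]$, and the stage lasts at most

$$3\tau\Big(\mu+2\mu\sum_{i\le\nu/2}(\mu i^2/2)^{-1/r}\Big)\le27\tau\mu.$$

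Here we used $\sum_{i\le\nu}i^{-2/r}\le3\nu^{1-2/r}=3\mu^{1/r}$. The stage lasts at least $3\tau$, so the steps do not accumulate. Throughout it, $\kappa(h)\le c\nu^{2r}$.

Let $V$ and $V^+$ be the values of $e^{(\lambda+\|A\|)t}|\xi|$ at the start and the end of the stage. Let $E$ be the maximum of $e^{\lambda t}|x(t)|$ over the stage.

*Case $N\le L$.* By (6),

$$|P_\nu(N)|\le\Big(\frac{\mu}{8N}\Big)^\mu\binom{N-1}{\mu}\le\Big(\frac e8\Big)^\mu\le e^{-\mu}.$$

A factor $|1-N/k|$ is at most one exactly when $k\ge N/2$. The partial products are therefore first nonincreasing and then nondecreasing, so all are at most one. By (10),

$$E\le c\nu^{2r}e^{2^{-r}\mu}V,\qquad V^+\le e^{-\mu/2}V.\tag{15}$$

*Case $N>L$.* Every partial product is at most $\prod_k(N/k)$, taken over all roots $k$. Moreover,

$$\prod_k\frac Lk=\frac{L^\mu}{\mu!}\Big(\frac{4^{\nu-1}}{\nu^2}\Big)^\mu\le4^{\mu\nu}.$$

Hence

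$$\max\{E,V^+\}\le c\nu^{2r}e^{\mu}(32N/\nu^r)^{\nu^{r-1}}V.\tag{16}$$

For (i), repeat the smallest stage with $L\ge\bar N$. It has $\nu\le4\bar N^{1/r}$, so (15) gives the claim.

For (ii), run the stages $\nu=4,8,16,\dots$. Let $\nu_0\le4N^{1/r}$ be the first with $L\ge N$. For $\nu=2^{-j}\nu_0$ with $j\ge1$, the logarithm of the factor in (16) is at most $cj2^{-j(r-1)}\nu_0^{r-1}$. These terms sum to $O(N^{1-1/r})$.

By (15), stage $\nu_0$ contributes a further factor $\exp(O(N^{1-2/r}))$, and $V$ decreases from then on. Finally, for $\nu\ge\nu_0$, the maximum in stage $2\nu$ is at most $c(2\nu)^{2r}e^{\mu/4-\mu/2}$ times the value $V$ of stage $\nu$. This factor is bounded in $\nu$. ∎

### D. Removing Assumption (G): Agents with Unbounded Gain

**Theorem 6.** Let the channels be identical. Let $\omega:[1,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(e^u)$ convex in $u$ and $\sum_N\omega(N)N^{-3/2}=\infty$. Then there are agents satisfying Assumption 1 with $M(N)\le ce^{\omega(N)}$ for all $N$.

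*Proof.* Put $\delta=e^{-\lambda-\|A\|-1}$ and $\omega_\ell=2^{-\ell-1}\omega$ for $\ell\ge0$. Apply Lemma 2 to $Q(s)=\omega_\ell(\max\{1,s^2\})$ and $\varphi(s)=\max\{0,1-|s|\}$. The even part of a sufficiently good approximant is a polynomial in $z=s^2$. Normalizing it at zero gives a real polynomial $P_\ell$ with

$$P_\ell(0)=1,\qquad|P_\ell(z)|\le\delta e^{\omega_\ell(z)}\quad(z\ge1).$$

Let $d=\max\{1,\deg P_\ell\}$. On $[\ell,\ell+1]$, run $d$ steps with $h=1/(6d)$ and then one step with $h=1/6$. Number these steps from zero. In the first $d$ of them, use $v_0=\varepsilon\xi_0$ and $v_j=\xi_j-\xi_{j-1}$. By (9),

$$\xi_j-\xi_{j-1}=\varepsilon N^j\xi_0,\qquad1\le j\le d.$$

The agents thus know the vectors $N^j\xi_0$ for $0\le j\le d$. A fixed linear combination of them is

$$v_d=\frac{P_\ell(N)-1-\varepsilon(N+\dots+N^d)}{N}\,\xi_0,$$

and this choice gives $\xi_{d+1}=P_\ell(N)\xi_0$.

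Convexity and divergence imply $\omega(N)/\ln N\to\infty$. We can therefore choose $\varepsilon>0$, depending on $\ell$, so that

$$\varepsilon\,\kappa\big(1/(6d)\big)(N+\dots+N^d)\le e^{\omega_\ell(N)}\qquad\text{for all }N\ge1.$$

The last factor of (10) is then at most $5\kappa(1/6)e^{\omega_\ell(N)}|\xi_0|$ in every step of the interval. The earlier intervals give

$$|\xi_0|\le\delta^\ell e^{\omega_0(N)+\dots+\omega_{\ell-1}(N)}|x(0)|.$$

Hence $e^{\lambda t}|x(t)|\le ce^{-\ell}e^{\omega(N)}|x(0)|$ on $[\ell,\ell+1]$. ∎

If $\bar N$ is known, one such interval with $P(z)=\prod_{i\le\bar N}(1-z/i)$ and small $\varepsilon$ gives an overshoot independent of $\bar N$. This is the remaining entry of the table.

Theorems 3 and 6 locate the boundary finely. For relative degree at least three, $\omega(N)=\sqrt N/(4+\ln N)$ is attainable, while $\omega(N)=\sqrt N/(4+\ln N)^2$ is not.

## IV. Illustrative Examples

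Consider a scalar plant whose state doubles in each sampling period, and let $\lambda=0$. Then $e^{\alpha T}=2$ and $\cosh(\alpha T)=5/4$. By Theorem 1, every smooth anonymous sampled design for at most $200$ agents has overshoot above $3\times10^{11}$ on some ring.

If no bound is known, trying the candidates $1,2,3,\dots$ in turn gives $|\xi_m|=\binom{N-1}{m}|x(0)|$, and the overshoot is $3^{N+o(N)}$. The rule (11), which here reads

$$v_m=\frac{mv_{m-1}-3\xi_m}{4(m+1)},$$

lowers this to the optimal $2^{N+o(N)}$.

Next, consider the load transportation problem of [1]. It is a planar double integrator with position measurement, so $CB=0$ and $\alpha=\lambda$. Allow several robots to push in the same direction, and place $3N$ robots on a communication ring with three pairwise nonparallel directions repeated periodically. Each group of three then acts as one agent in (7).

Smooth state-space agents with bounded Jacobians and no feedthrough fall under Remark 1 with $r=3$. For every $\lambda>0$, their worst overshoot over $N\le\bar N$ is at least $\exp(c\bar N^{1/3})$ for large $\bar N$. If one design has finite overshoot for all $N$, its overshoot is at least $\exp(cN^{2/3})$ infinitely often.

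## V. Conclusion

For smooth deterministic agents, removing the informer of [1] forces exponential overshoot under sampling. In continuous time, for relative degree at least three, it forces stretched-exponential overshoot unless the agents know a bound on $N$ and their gain may grow with that bound. We found the exact exponential rates for sampled agents, the exact exponents for bounded gain on single-input single-output plants without zeros, and a summability criterion for unbounded gain. The optimal bounded-gain exponents for multivariable plants and for plants with zeros remain open.

## Appendix

### A. Proof of Lemma 1

(i) The discrete Chebyshev polynomials $u_m(x)=m!\,\Delta^m\big[\binom xm\binom{x-L}{m}\big]$, where $\Delta$ is the forward difference, are orthogonal on $\{0,\dots,L-1\}$. They satisfy (see [19, §2.8] and [20, §9.5])

$$\sum_{x=0}^{L-1}u_m(x)^2=\frac{L}{2m+1}\prod_{j=1}^m(L^2-j^2),$$

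$$(m+1)u_{m+1}=(2m+1)(2x-L+1)u_m-m(L^2-m^2)u_{m-1}.$$

The first formula includes $m=L$, because the bracket then vanishes on $\{0,\dots,2L-1\}$. By induction, $u_m(-1)=(-1)^m\prod_{j=1}^m(L+j)$. Hence $p_m(z)=u_m(z-1)/u_m(-1)$ obeys (3) and has the stated norm. For $m<L$, that norm formula reads $\|p_m\|^{-2}=R_{m+1}-R_m$.

Write $q=\sum_{m<d}a_mp_m$. Then $q(0)=\sum a_m$, and the Cauchy–Schwarz inequality gives

$$|q(0)|^2\le\|q\|^2\sum_{m<d}\|p_m\|^{-2}.\tag{17}$$

The sum telescopes to $R_d-1$, which proves (4).

(ii) Let $p_m(z)=\theta^m\mathsf M_m(z-1;1,\theta)$, where $\mathsf M_m$ is the Meixner polynomial. The formulas of [20, §9.10] become (3), the stated generating function, and

$$\sum_{k\ge1}\theta^kp_l(k)p_m(k)=\frac{\theta^{m+1}}{1-\theta}\,\delta_{lm}.$$

For this inner product the sum in (17) equals $\theta^{-d}-1$, which proves (5). ∎

### B. Proof of Lemma 3

Fix a horizon $[0,t]$. The derivative $K$ inherits causality from $\mathcal K$, and also (S) when it is assumed. A bounded causal operator satisfies $|(Ky)(s)|\le\|K\|\sup_{[0,s]}|y|$ almost everywhere, as one sees by freezing $y$ after each rational time. So (G) always holds on $[0,t]$ with some $g$ that may depend on $t$. We may take $g\ge\|A\|$.

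Define

$$(\mathcal Vx)(s):=\int_0^se^{A(s-\sigma)}B(KCx)(\sigma)\,d\sigma,$$

and let $X_j(\cdot)x_0:=\mathcal V^j(e^{A\,\cdot}x_0)$. Iterated integration gives $\|\mathcal V^j\|\le c^j/j!$. Hence $I-z\mathcal V$ is invertible for every $z$, and $X(t,z):=\sum_jz^jX_j(t)$ is entire.

If $M(N)<\infty$, the solutions of (7) are $O(|x(0)|)$ as $x(0)\to0$. By (A2), they satisfy

$$x=e^{A\,\cdot}x(0)+N\mathcal Vx+o(|x(0)|)\quad\text{in }C[0,t].$$

Thus $x(t)=X(t,N)x(0)+o(|x(0)|)$, and $e^{\lambda t}\|X(t,N)\|\le M(N)$.

Let $w$ be a complex unit eigenvector of $A$ for an eigenvalue of largest real part. The function $\tilde f(z):=e^{\lambda t}w^*X(t,z)w$ satisfies $|\tilde f(0)|=e^{\alpha t}$ and $|\tilde f(N)|\le M(N)$.

(i) We have $X_1(0)=0$. Under (S), if $X_j$ vanishes on $[0,(j-1)T]$, then $X_{j+1}$ vanishes on $[0,jT]$. Hence, for $t=mT$, the function $\tilde f$ is a polynomial of degree at most $m$.

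(ii) The relative degree gives $\|Ce^{As}B\|\le c_0e^{gs}s^{r-1}/(r-1)!$, where $c_0$ depends only on the plant and $r$. By (G) and induction,

$$\|CX_j(s)\|\le\|C\|e^{gs}\frac{(c_0gs^r)^j}{(rj)!},\qquad\|X_{j+1}(t)\|\le\|B\|\|C\|\,gt\,e^{gt}\frac{(c_0gt^r)^j}{(rj)!}.\tag{18}$$

Put $\zeta=t(c_0gL)^{1/r}$, and note that $\sum_{j\ge d}\zeta^{rj}/(rj)!\le e^{e\zeta-rd}$. On $|z|\le L$, the terms of $\tilde f$ of degree above $d$ therefore sum in modulus to at most

$$\|B\|\|C\|\,gtL\,\exp\big((g+\lambda)t+e\zeta-rd\big).$$

For $t\ge1$, each of $\ln(tL)$, $t$, and $\zeta$ is $O(tL^{1/r})$. So this bound is at most one for some $d\le DtL^{1/r}$, where $D$ depends only on the plant, $r$, $\lambda$, and $g$. Let $f$ be the truncation of $\tilde f$ at degree $d$. ∎

In the setting of Remark 1, each iteration integrates once in the agent and $r-1$ times in the plant. The first bound of (18) is unchanged, and the second gains a factor $t$. The rest of the proof is the same.

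### C. Proof of (13)

A fixed change of coordinates leaves $u_i$ unchanged and alters $\kappa$ by a bounded factor. Since $r=n$, we may assume that $A$ is a companion matrix, $B=b\,\mathbf e_r$, and $C=\mathbf e_1^T$, where $b\ne0$ and $\mathbf e_j$ are the standard basis vectors.

Let $\Gamma=\operatorname{diag}(1,h,\dots,h^{r-1})$ and $A_h=h\Gamma A\Gamma^{-1}$. The matrix $A_h$ is again a companion matrix, and it extends continuously to $h=0$. The triple $(A_h,\mathbf e_r,\mathbf e_1^T)$ is controllable and observable for all $h\in[0,1]$. By compactness, its Gramians $\hat W$ and $\hat Y$ over $[0,1]$, defined as in Algorithm 1, are uniformly bounded together with their inverses.

Substitution gives

$$W=b^2h^{2r-1}\Gamma^{-1}\hat W\Gamma^{-1},\qquad Y=h\Gamma\hat Y\Gamma.$$

The first identity yields $\kappa(h)\le ch^{2-2r}$. For $v_m=-\xi_m/k$ and $0\le s<1$, the input is

$$u_i(t'+hs)=-\frac{1}{kbh^r}\,\mathbf e_r^Te^{-A_h^Ts}\hat W^{-1}e^{2A_h}\hat Y^{-1}\int_0^1e^{A_h^T\sigma}\mathbf e_1\,y(t_m+h\sigma)\,d\sigma.$$

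This proves the bound on $u_i$ for every continuous $y$. ∎

## References

[1] T. Kim, D. Lee, and H. Shim, "Decentralized design and plug-and-play distributed control for linear multi-channel systems," arXiv:2011.09735.

[2] L. Wang, D. Fullmer, F. Liu, and A. S. Morse, "Distributed control of linear multi-channel systems," arXiv:1909.11823.

[3] P. Duan, Y. Lv, G. Wen, and M. Ogorzałek, "A framework on fully distributed state estimation and cooperative stabilization of LTI plants," arXiv:2309.12081.

[4] G. Cao and X. Yin, "Distributed observer and controller design for linear systems: A separation-based approach," arXiv:2512.00393.

[5] R. Zhao, G. Yang, B. Chen, and T. Parisini, "Distributed output-feedback control for linear multichannel systems," arXiv:2611.18085.

[6] D. Angluin, "Local and global properties in networks of processors," *Proc. STOC*, 1980.

[7] J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," *IEEE Trans. Autom. Control*, vol. 56, 2011.

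[8] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[10] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[12] B. Fischer, *Polynomial Based Iteration Methods for Symmetric Linear Systems*. Wiley–Teubner, 1996.

[13] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, 1992.

[14] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *Proc. FOCS*, 1999.

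[15] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, 1990.

[16] L. Luo and D. E. Miller, "Near optimal LQR performance for uncertain first order systems," *Proc. MTNS*, 2002.

[17] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

[18] Y. Wang, Y. Song, D. J. Hill, and M. Krstic, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, 2019.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[20] R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
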